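# The Detection Boundary for Sparse Signals under Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $M$ machines observes a noisy copy of a $d$-dimensional vector and may send only $b$ bits. A fusion center must decide whether the vector is zero or is a $K$-sparse signal. The minimax theory of this problem is known without a communication constraint, and also without sparsity. We treat the two together. First, we determine the separation rate of one-round schemes for all $d,K,M,b$, up to logarithmic factors. Second, in the regime where the critical amplitude is of order $\sqrt{\ln d}$, we find the exact detection boundary, both for one-round schemes and for arbitrary interactive schemes. These are distributed analogues of the Ingster–Donoho–Jin boundary. Both are attained by letting machines vote for their few largest coordinates. In one round, the optimal test counts the indices that receive a constant number $k$ of votes, and every integer $k$ is optimal for some parameters. With interaction, two rounds suffice.

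**Keywords:** distributed testing, sparse normal means, detection boundary, voting, interactive protocols.

## 1 Introduction

Many monitoring and screening systems collect high-dimensional measurements at a large number of sites, each with a narrow link to a fusion center. Before estimating anything, the center often has to decide whether there is any signal at all.

We study this question for sparse signals in the Gaussian mean model. Each of $M$ machines holds $n$ independent samples from $N(\theta^*,\sigma^2I_d)$. The sample mean is sufficient, so after rescaling, machine $m$ observes
$$X^m\sim N(\theta,I_d),\qquad \theta=\sqrt n\,\theta^*/\sigma, \tag{1}$$
independently of the other machines. With $b$ bits from each machine, the center must test
$$H_0:\theta=0\qquad\text{against}\qquad H_1:\ \|\theta\|_0\le K,\quad \|\theta\|_2\ge\varrho. \tag{2}$$

Two special cases are well understood. Without a communication constraint, the answer goes back to Ingster (1997) and Donoho and Jin (2004). Without sparsity, it was found by Szabó, Vuursteen and van Zanten (2023). To our knowledge, under both constraints even the polynomial order of the smallest detectable $\varrho$ has remained open.

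Our starting point is an idea that Fonseca and Nadler (2023) use for a different task, support recovery in distributed regression. Each machine reports only the coordinates that exceed a high threshold. A signal coordinate is reported rarely, but far more often than a null one. Hence a vote count much smaller than a majority identifies it.

For detection this idea can be pushed further, because the center need not identify any coordinate. It only has to notice that slightly too many coordinates were reported twice, or three times. Section 4 presents tests of this form.

Section 5 contains our main results. Theorem 1 shows that, up to logarithmic factors, the smallest $\varrho^2$ detectable in one round is
$$\mathcal R=\min\left\{\sqrt{\frac dM},\ \ \frac{d}{M\sqrt b},\ \ \frac{K+d/b}{M},\ \ K\right\}. \tag{3}$$
When the last term is the smallest by a polynomial margin, Theorems 2 and 3 give the exact constant, for one-round and for interactive schemes respectively. In both cases no scheme improves on voting.

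Section 6 evaluates the boundaries numerically, and Section 7 discusses what remains open. All proofs are in the appendices.

**Notations.** We write $[d]=\{1,\dots,d\}$ and $x_+=\max(x,0)$. The standard Gaussian law is $P$, its distribution function is $\Phi$, and $\Phi^c=1-\Phi$. We set $P(g)=\int g\,dP$. We often use that $2\Phi^c(t)\le e^{-t^2/2}$ for $t\ge0$, and that $\Phi^c(\sqrt{2v\ln d})=d^{-v+o(1)}$ for fixed $v\ge0$. Expectation under $H_0$ is $\mathbb E_0$. The constants $c,C>0$ may change from line to line.

## 2 Review of previous works

Centralized sparse detection has a large literature. Ingster (1997) and Donoho and Jin (2004) found the sharp boundary, and Collier, Comminges and Tsybakov (2017) gave the non-asymptotic separation rate. Arias-Castro and Wang (2015) studied sparse Poisson means, a model that resembles the vote counts in our test.

Distributed detection of a dense Gaussian mean was studied by Acharya, Canonne and Tyagi (2020) and by Szabó, Vuursteen and van Zanten (2022, 2023). The last of these works yields the first two terms of (3). Its lower bound uses dense alternatives, and so does not apply to (2) when $K\ll d$.

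For sparse signals, work under communication constraints has concentrated on estimation or on a single nonzero coordinate. Shamir (2014) and Braverman et al. (2016) showed that finding one weakly biased coordinate requires communication proportional to $d$. Acharya et al. (2022) showed that interaction saves a logarithmic factor in sparse estimation. Estimation bounds do not determine the detection threshold, since a test may succeed without locating the signal.

Closest to our tests are the voting schemes of Amiraz, Krauthgamer and Nadler (2022) for normal means, and of Fonseca and Nadler (2023) for regression. Chang et al. (2026) use signed votes in quantile regression. These works address support recovery and estimation. We take from the first two the threshold $\sqrt{2\alpha\ln d}$ and the low vote threshold. From Fonseca and Nadler we also take the use of a second round on the selected indices. Re-examining only promising coordinates is likewise the principle of distilled sensing (Haupt, Castro and Nowak, 2011).

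Our lower bounds use three standard tools: a hybrid argument, the rectangle property of protocols, and superadditivity of information. For the last two see Bar-Yossef et al. (2004) and Braverman et al. (2016). Lemma 3 plays the role that an inequality of Jayram (2009) plays in the latter paper. The difference is that it isolates the linear term of the likelihood ratio, which determines part of the boundary.

## 3 Background on sparse and distributed detection

All parties share a random seed, and machines may also use private randomness. In a *one-round* scheme, each machine sends $b$ bits without seeing the other messages. In an *interactive* scheme, bits are written one at a time on a public blackboard. The board and the seed determine which machine writes next, and at most $Mb$ bits are written in total. Machines may write many times.

The risk of a scheme is its type I error plus its largest type II error over $H_1$. We denote the smallest risks in the two classes by $\mathcal E_{\rm one}(\varrho)$ and $\mathcal E_{\rm int}(\varrho)$.

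We recall two known results. Suppose a single machine observes $K=d^{\kappa}$ signals of size $\sqrt{2r\ln d}$, with $\kappa<1/2$. The Ingster–Donoho–Jin boundary is $r=(1-\sqrt\kappa)^2$ for $\kappa\le1/4$, and $r=1/2-\kappa$ otherwise. We use this only for comparison.

The second result is the shared-randomness upper bound of Szabó, Vuursteen and van Zanten (2023), stated in the scaling (1). There is a universal $C$ such that, for $1\le b\le d$, a one-round scheme has risk at most $1/4$ against all $\theta\in\mathbb R^d$ with
$$\|\theta\|_2^2\ge C\min\left\{\sqrt{d/M},\ d/(M\sqrt b)\right\}. \tag{4}$$

## 4 Distributed sparse detection with restricted communication

A message of $b$ bits can hold an alarm bit and a list of at most
$$\lambda=\big\lfloor (b-1)/\lceil\log_2(d+1)\rceil\big\rfloor$$
indices. Our one-round test is as follows.

> **Algorithm 1: One-round voting test**
>
> *Input:* coefficient threshold $\tau$, sampling exponent $\omega\ge0$, vote threshold $k\ge2$, critical value $T_0$.
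>
> 1. Using the seed, form $J\subseteq[d]$ by including each index independently with probability $d^{-\omega}$.
> 2. *At machine $m$:* compute $\mathcal S^m=\{j\in J:|X^m_j|>\tau\}$. If $|\mathcal S^m|>\lambda$ or $\|X^m\|_\infty>2\sqrt{\ln d}$, send an alarm. Otherwise send $\mathcal S^m$.
> 3. *At the center:* reject if there is an alarm. Otherwise compute $V_j=|\{m:j\in\mathcal S^m\}|$ and $T=|\{j:V_j\ge k\}|$, and reject if $T>T_0$.

With a second round, a single vote is enough to make an index worth checking.

> **Algorithm 2: Two-round test**
>
> *Input:* thresholds $\tau,\tau'$ and an integer $n_0$.
>
> 1. The first $\lceil M/2\rceil$ machines perform step 2 of Algorithm 1 with $J=[d]$. Let $\mathcal C$ be the union of their lists.
> 2. The center rejects if there is an alarm, or if $|\mathcal C|>b\lfloor M/(2n_0)\rfloor$.
> 3. Otherwise it splits the remaining machines into groups of size $n_0$. It distributes $\mathcal C$ among the groups, at most $b$ indices to each.
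> 4. For each index $j$ of its group, machine $m$ reports whether $|X_j^m|>\tau'$. The center rejects if some index gets $n_0$ positive reports.

**Remark 4.1.** Restricting all machines to the same set $J$ allows a lower threshold $\tau$ within the same budget. This discards most signal coordinates, which would be fatal for support recovery. For detection it is sometimes optimal.

### 4.1 A variant of Algorithm 1

The *counting variant* ignores which indices receive the votes. Each machine sends the number of $j\in[d]$ with $|X_j^m|>\tau$, and raises an alarm if $\|X^m\|_\infty>2\sqrt{\ln d}$. The statistic $T$ is the sum of the counts. This takes $O(\ln d)$ bits for any $\tau$. We regard it as the case $k=1$.

## 5 Theoretical results

We begin with the separation rate.

**Theorem 1.** *There are universal constants $c,C$ such that the following holds for all $M\ge1$, $1\le K\le d/2$ and $1\le b\le d$, with $\mathcal R$ as in (3).*

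1. *If $\varrho^2\ge C\mathcal R\ln^4d$, then $\mathcal E_{\rm one}(\varrho)\le1/4$.*
2. *If $\varrho^2\le c\mathcal R/\ln(dM)$, then $\mathcal E_{\rm one}(\varrho)\ge3/4$. When $K\le d/b$, also $\mathcal E_{\rm int}(\varrho)\ge3/4$.*

For exact constants we let $d\to\infty$ under two assumptions.

**Assumption 1.** $K=d^{\kappa+o(1)}$, $M=d^{\beta+o(1)}$ and $b=d^{\gamma+o(1)}$, where $\kappa,\beta>0$ and $\gamma\ge0$. In addition, $b\ge\ln^2d$.

**Assumption 2.** $\beta+2\kappa<1$ and $\beta+\kappa+\gamma<1$.

Assumption 2 says precisely that $K$ is the smallest term in (3) by a polynomial margin. Accordingly we write $\varrho^2=2rK\ln d$, and call $r$ the signal-to-noise ratio.

Consider signals of size $\sqrt{2r\ln d}$. For $v\ge0$, set
$$\alpha=\alpha_r(v)=(\sqrt r+\sqrt v)^2,\qquad \tau=\sqrt{2\alpha\ln d}. \tag{5}$$
A signal coordinate exceeds $\tau$ with probability about $d^{-v}$, and a null coordinate with probability about $d^{-\alpha}$. The sampling exponent needed to meet the budget is
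$$\omega_1=0,\qquad \omega_k=(1-\gamma-\alpha)_+\quad(k\ge2).$$
Define
$$S_k=\kappa-\omega_k+k(\beta-v),\qquad N_k=1-\omega_k+k(\beta-\alpha),\qquad F_k(r,v)=\min\{S_k,\ S_k-N_k/2\}. \tag{6}$$
Signal coordinates contribute about $d^{S_k}$ to $T$, and null coordinates about $d^{N_k}$. Thus $F_k>0$ means that the signal contribution diverges and dominates the null fluctuations.

Call $v$ *admissible* if $v\ge0$ for $k=1$, and if $v\ge\beta$ for $k\ge2$. Let
$$r_k=\inf\{r>0:\ F_k(r,v)>0\text{ for some admissible }v\},\qquad r_{\rm one}=\inf_{k\ge1}r_k. \tag{7}$$
For the counting variant, Lemma 4 gives
$$r_1=\begin{cases}(1-\beta-2\kappa)/2,&3\beta+4\kappa\ge1,\\ \big(\sqrt{1+\beta}-\sqrt{\beta+\kappa}\big)^2,&3\beta+4\kappa<1.\end{cases} \tag{8}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varrho^2=2rK\ln d$. If $r>r_{\rm one}$, then Algorithm 1 or its counting variant, with suitable inputs, has risk tending to zero. If $0<r<r_{\rm one}$, then $\mathcal E_{\rm one}(\varrho)\to1$.*

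**Theorem 3.** *In the same setting, let*
$$r_{\rm int}=\min\Big\{r_1,\ \big(\sqrt{1-\gamma}-\sqrt{\beta+\kappa}\big)^2\Big\}. \tag{9}$$
*If $r>r_{\rm int}$, then Algorithm 2 or the counting variant, with suitable inputs, has risk tending to zero. If $0<r<r_{\rm int}$, then $\mathcal E_{\rm int}(\varrho)\to1$.*

Both lower bounds already hold when exactly $K$ entries of $\theta$ equal $\sqrt{2r\ln d}$ and the others vanish. The next corollary describes the one-round boundary more concretely.

**Corollary 1.** *Under Assumptions 1 and 2:*

1. *If $\gamma=0$ and $4\beta+2\kappa\le1$, then $r_{\rm one}=\min\{r_1,(1-\sqrt{\beta+\kappa/2})^2\}$.*
2. *Let $k\ge2$ and $1/k<1-\gamma<1/(k-1)$. If $\beta=\kappa$ is small enough, then $r_k<r_{k'}$ for every $k'\ne k$.*
3. *If $r_{\rm int}<r_1$, then $r_{\rm int}<r_{\rm one}$.*

So every vote threshold is needed for some parameters. Moreover, interaction strictly lowers the boundary unless counting is already optimal.

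### 5.1 Communication cost

For $K\le\sqrt d$, the centralized squared separation rate is $K/M$, up to a logarithmic factor. By Theorem 1, $b=\lceil d/K\rceil$ bits per machine attain this rate up to logarithmic factors. Sparse detection is therefore nearly lossless with sublinear communication. In contrast, attaining the dense rate $\sqrt d/M$ with $M\ge d$ machines takes order $d$ bits per machine.

Algorithm 2 uses at most $b$ bits from each machine. Theorem 3 shows that neither further rounds nor an uneven division of the $Mb$ bits improves the boundary.

### 5.2 Comparison to guarantees for support recovery

Ignoring bias and lower-order terms, the voting guarantees of Amiraz, Krauthgamer and Nadler (2022) and Fonseca and Nadler (2023) require $r>(\sqrt\alpha-\sqrt\beta)^2$ at threshold $\sqrt{2\alpha\ln d}$. Each machine then sends about $d^{1-\alpha}$ null indices, which corresponds to $\gamma=1-\alpha$.

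Our boundaries satisfy
$$r_{\rm int}\le r_{\rm one}\le\big(\sqrt{1-\gamma-\kappa}-\sqrt\beta\big)^2,$$
as Step 1 in Appendix B.4 shows. Both lie strictly below that recovery level, and both converge to it as $\kappa\to0$. The dense tests behind (4) need a polynomially larger signal throughout this regime.

## 6 Numerical illustration

The table evaluates the formulas above for $\gamma=0$. The entries are asymptotic boundaries and do not come from simulation.

| $\beta$ | $\kappa$ | Single machine | Counting, $r_1$ | $r_{\rm one}$ | $r_{\rm int}$ |
|---|---|---|---|---|---|
| 0.20 | 0.05 | 0.603 | 0.355 | 0.276 | 0.250 |
| 0.10 | 0.06 | 0.570 | 0.421 | 0.409 | 0.360 |
| 0.05 | 0.31 | 0.190 | 0.165 | 0.165 | 0.160 |
| 0.04 | 0.40 | 0.100 | 0.080 | 0.080 | 0.080 |

In the first two rows, the best one-round test looks for indices with two votes. In the third, indices are useful only with a second round. In the fourth, counting is optimal among all schemes.

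## 7 Summary and Discussion

We determined the one-round separation rate for distributed sparse detection up to logarithmic factors. We also found the exact one-round and interactive boundaries in the regime where the critical amplitude is of order $\sqrt{\ln d}$. Voting on rare exceedances attains both boundaries.

Several questions remain. Outside Assumption 2, we do not identify the logarithmic factors in Theorem 1. For $K>d/b$, its lower bound covers only one-round schemes. Our one-round tests use a shared seed, and the sharp results require $b\ge\ln^2d$. The boundary may be different without either condition.

## Appendix A: Auxiliary Lemmas

The results stated here are proved in Appendix C.

### A.1 Reduction to one nonzero coordinate

Fix $\mu>0$. Let $\varsigma$ be either identically $1$ or a uniform random sign. Consider a scheme in dimension $D$ with no shared seed, and let $\Pi$ be its transcript. Let $\bar\ell$ be the likelihood ratio of $\Pi$, relative to $H_0$, when a uniformly random entry of $\theta$ equals $\varsigma\mu$ and the others vanish.

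**Lemma 1.** *Let $K\le d/2$. Suppose that $\mathbb E_0|\bar\ell-1|\le\Delta$ for all such one-round schemes and all $D\in[d/2,d]$. Then $\mathcal E_{\rm one}(\varrho)\ge1-K\Delta/2$ for $\varrho^2\le K\mu^2$. The same holds for interactive schemes.*

Our task is thus to show that the advantage in detecting a single coordinate is small compared with $1/K$.

Let $L(x)=e^{\mu x-\mu^2/2}$ and $\bar L(x)=\mathbb E_\varsigma L(\varsigma x)$. For a function $g$, define
$$\delta_{m,j}(g)=\mathbb E_0[g(X_j^m)\mid\Pi]-P(g).$$
Given the data, the probability of a transcript is a product with one factor per machine. Hence under $H_0$ the vectors $X^m$ are conditionally independent given $\Pi$. The likelihood ratio for $\theta=\mu e_j$ is therefore
$$\ell_j=\mathbb E_0\Big[\prod_mL(X^m_j)\,\Big|\,\Pi\Big]=\prod_m\big(1+\delta_{m,j}(L)\big). \tag{10}$$
For the same reason, the product over any subset of machines has mean one.

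Let $I_{m,j}$ be the mutual information between $X_j^m$ and $\Pi$ under $H_0$. The variables $X_j^m$ are independent, and $\Pi$ takes at most $2^{Mb}$ values. So
$$\sum_{m,j}I_{m,j}\le Mb. \tag{11}$$

### A.2 Bounds for interactive schemes

Let $\psi(x)=\min\{x^2,|x|\}$. This function is $2$-Lipschitz.

**Lemma 2.** *If $0\le g\le\Lambda$ and $P(g)\le1$, then $\mathbb E_0\psi(\delta_{m,j}(g))\le6\Lambda I_{m,j}$. If $g$ is $a$-Lipschitz, then $\mathbb E_0\delta_{m,j}(g)^2\le2a^2I_{m,j}$.*

**Lemma 3.** *Let $\delta_1,\dots,\delta_M\ge-1$ be random variables with $\mathbb E\prod_{m\in A}(1+\delta_m)=1$ for all $A\subseteq[M]$. Then*
$$\mathbb E\Big|\prod_m(1+\delta_m)-1-\sum_m\delta_m\Big|\le20\sum_m\mathbb E\psi(\delta_m).$$

**Corollary 2.** *For $t\in\mathbb R$, let $\Lambda=L(t)$ and $q=\Phi^c(t-\mu)$. Every interactive scheme satisfies*
$$\mathbb E_0|\bar\ell-1|\le\mathbb E_0\Big|\frac1D\sum_{m,j}\big(\bar L(X_j^m)-1\big)\Big|+120\min\{\Lambda,\mu^2\Lambda^2\}\frac{Mb}D+80Mq. \tag{12}$$

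The next lemma controls the first term of (12).

**Lemma 4.** *Under Assumptions 1 and 2, formula (8) holds. If $\mu=\sqrt{2r\ln d}$ with $r<r_1$, then uniformly over $D\in[d/2,d]$ and $\mathcal G\subseteq[D]$,*
$$\mathbb E_0\Big|\frac1D\sum_{j\in\mathcal G}\sum_m\big(L(X_j^m)-1\big)\Big|=o(1/K).$$

### A.3 Bounds for one-round schemes

In a one-round scheme without a seed, the messages are independent and $\delta_{m,j}(g)$ depends only on message $m$. We write $\sum^*$ for a sum over ordered tuples $(m_1,\dots,m_k)$ of distinct machines.

**Lemma 5.** *For $s\in[k]$, let $\xi^s_{m,j}$ be a function of message $m$ with mean zero under $H_0$. Put $W_j=\sum^*\prod_{s}\xi^s_{m_s,j}$.*

*(a) For every $A\subseteq[k]$,*
$$\mathbb E_0|W_j|\le\sqrt{k!}\ \prod_{s\in A}\Big(\sum_m\mathbb E_0(\xi^s_{m,j})^2\Big)^{1/2}\prod_{s\notin A}\sum_m\mathbb E_0|\xi^s_{m,j}|.$$

*(b) If $\xi^k_{m,j}=\delta_{m,j}(g)$ for all $m,j$, then for every $\mathcal G\subseteq[D]$,*
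$$\mathbb E_0\Big(\sum_{j\in\mathcal G}W_j\Big)^2\le k!\,MP(g^2)\sum_{j\in\mathcal G}\ \prod_{s<k}\sum_m\mathbb E_0(\xi^s_{m,j})^2.$$

In (b), only one factor has to be a posterior mean. The others may be arbitrarily dependent across $j$, which allows us to truncate them.

## Appendix B: Proofs of Theoretical Results

### B.1 Proof of Theorem 1

**Upper bound.** If one of the first two terms in (3) is the smallest, apply (4).

Otherwise, let machine 1 raise an alarm when $\|X^1\|_\infty>t_0=\sqrt{2\ln(20d)}$. This has probability at most $0.05$ under $H_0$, and at least $0.95$ if $\|\theta\|_\infty\ge t_0+2$. Since $\|\theta\|_\infty^2\ge\varrho^2/K$, this settles the case $\mathcal R=K$.

It remains to treat $\mathcal R=(K+d/b)/M$ and alternatives with $\|\theta\|_\infty<t_0+2$. Let $G\le\log_2d$ be the number of powers of two $s\le K$. Assign $M'=\lfloor(M-1)/G\rfloor$ of the remaining machines to each such $s$.

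The seed selects a uniformly random set $J_s$ of $D_s=\min\{d,\lceil3d/s\rceil\}$ indices. The machines assigned to $s$ go through $J_s$ cyclically, each sending the signs of $\min\{b,D_s\}$ coordinates. Every index of $J_s$ thus receives
$$n_s=\lfloor M'\min\{1,b/D_s\}\rfloor$$
independent signs, and any extra signs are ignored. The center rejects if one of these sums of signs exceeds $\sqrt{2n_s\ln(40Gd)}$ in absolute value. By Hoeffding's inequality, this has probability at most $0.05$ under $H_0$.

Let $a_s$ be the $s$-th largest entry of $\theta$ in absolute value. Grouping the entries into dyadic blocks gives $\|\theta\|_2^2\le\sum_ssa_s^2$. Hence $a_s^2\ge\varrho^2/(Gs)$ for some $s$. Since $D_s\le4d/s$, for this $s$ we have
$$\frac MG\min\Big\{1,\frac b{D_s}\Big\}a_s^2\ \ge\ \frac{C\ln^4d}{G^2}\Big(1+\frac d{bs}\Big)\min\Big\{1,\frac{bs}{4d}\Big\}\ \ge\ \frac{C\ln^4d}{4G^2}.$$
Both $G$ and $a_s^2$ are $O(\ln d)$. So for large $C$ the rounding in $n_s$ costs only a constant factor, and $n_s\min\{1,a_s^2\}\ge C'\ln d$, where $C'\to\infty$ as $C\to\infty$.

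With probability at least $1-e^{-3}$, the set $J_s$ contains an index with $|\theta_j|\ge a_s$. Its signs have mean at least $\min\{1,a_s\}/2$ in absolute value. For large $C$, Hoeffding's inequality shows that the center then rejects with probability at least $0.95$. The total risk is at most $0.2$.

**Lower bound.** Take uniform signs and $K\mu^2=c\mathcal R/\ln(dM)$, with $c$ small. Then $\mu\le1$, and the variance of $\bar L$ under $P$ is $\cosh(\mu^2)-1\le\mu^4$. By Lemma 1, it suffices to show that $K\,\mathbb E_0|\bar\ell-1|\le Cc$.

*Case $K\le d/b$.* Here $\mathcal R\le\min\{\sqrt{d/M},\,2d/(Mb),\,K\}$. Apply (12) with $t=\mu+\sqrt{2\ln(dM/c)}$, so that $KMq\le c$. Since $\mu^2\le c/\ln(dM)$, we have $\Lambda\le e^{\mu t}\le e$ for small $c$. Thus every interactive scheme satisfies
$$K\,\mathbb E_0|\bar\ell-1|\le K\mu^2\sqrt{2M/d}+CK\mu^2Mb/d+80c\le Cc.$$

*Case $K>d/b$.* Here $\mathcal R\le2K/M$, so $M\mu^2\le1$. For a one-round scheme, expanding (10) gives $\bar\ell-1=\sum_{k\ge1}U_k$. The term $U_k$ is the average of
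$$\frac1{k!\,D}\sum_j{\sum}^*\prod_{s=1}^k\delta_{m_s,j}(L)$$
and of the same expression with $L(-x)$ in place of $L(x)$. The $U_k$ are uncorrelated. By Jensen's inequality, $\mathbb E_0U_1^2\le M\mu^4/D$.

Write $L(x)=1+\mu x+g(x)$, where $P(g^2)=e^{\mu^2}-1-\mu^2\le\mu^4$. Lemma 2 and (11) give
$$B:=\sum_{m,j}\mathbb E_0\delta_{m,j}(L)^2\le4\mu^2Mb+2MD\mu^4.$$
Let $\chi=P((L-1)^2)\le2\mu^2$, so that $\mathbb E_0\delta_{m,j}(L)^2\le\chi$. For $k\ge2$, Lemma 5(b) with the function $L-1$ bounds the second moment of the order-$k$ expression by $(M\chi)^{k-1}B/(k!D^2)$. The same bounds hold for the other sign.

Summing over $k$ and using $M\mu^2\le1$,
$$\mathbb E_0(\bar\ell-1)^2\le C\Big(\frac{M\mu^4}d+\frac{M^2b\mu^4}{d^2}\Big).$$
Therefore $K\,\mathbb E_0|\bar\ell-1|\le CK\mu^2\big(\sqrt{M/d}+M\sqrt b/d\big)\le Cc$. ∎

### B.2 Upper bounds in Theorems 2 and 3

In this subsection the true signal-to-noise ratio is $r'$, and we tune the tests to a smaller value $r\in(0,r')$. Let $\mu=\sqrt{2r\ln d}$, and call $j$ *strong* if $|\theta_j|\ge\mu$.

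**Preliminaries.** Under $H_0$, the probability that some machine has $\|X^m\|_\infty>2\sqrt{\ln d}$ is at most $M/d\to0$. If $\|\theta\|_\infty\ge3\sqrt{\ln d}$, an alarm occurs with probability tending to one. For every other alternative, the number $K'$ of strong indices satisfies
$$2r'K\ln d\le2rK\ln d+9K'\ln d.$$
So we may assume that $K'=d^{\kappa+o(1)}$.

Take $\alpha$ and $\tau$ as in (5), and let $p=2\Phi^c(\tau)\le d^{-\alpha}$. The probability that $|X_j^m|>\tau$ equals $p$ if $\theta_j=0$, and is always at least $p$. For a strong index it is at least $q=\Phi^c(\tau-\mu)=d^{-v+o(1)}$.

Suppose that
$$1-\omega-\alpha\le\gamma-\eta\quad\text{for some }\eta>0. \tag{13}$$
Under $H_0$, $|\mathcal S^m|$ is then binomial with mean at most $d^{\gamma-\eta}$. By Assumption 1, $\lambda=d^{\gamma+o(1)}$ and $\lambda\to\infty$. Hence some list is too long with probability at most $M(ed^{\gamma-\eta}/\lambda)^\lambda\to0$. Under $H_1$, alarms can only help.

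**One round.** Let $r'>r_{\rm one}$. By (7), there are $k$, $r<r'$ and an admissible $v$ with $F_k(r,v)>0$.

First suppose that $k\ge2$. By continuity we can choose $v>\beta$ and $\omega>\omega_k$ such that
$$S=\kappa-\omega+k(\beta-v)\quad\text{and}\quad N=1-\omega+k(\beta-\alpha)$$
satisfy $S>\max\{0,N/2\}$. Then (13) holds.

Define $T$ from the full lists, so that the center knows it whenever there is no alarm. Including the randomness of $J$, it is a sum of independent Bernoulli variables.

A null index in $J$ gets at least $k$ votes with probability at most $(Mp)^k$. Since $Mq\to0$, a strong index in $J$ does so with probability at least
$$\binom Mkq^k(1-q)^M=d^{k(\beta-v)+o(1)}.$$
This is of larger order than $(Mp)^k$, because $\alpha>v$. Consequently
$$\mathbb E_0T\le d^{N+o(1)},\qquad \Delta_\theta:=\mathbb E_\theta T-\mathbb E_0T\ge d^{S-o(1)}. \tag{14}$$

For $k=1$, the statistic of the counting variant is also a sum of independent Bernoulli variables. It has $\mathbb E_0T=Mdp$ and $\Delta_\theta\ge MK'(q-p)$. So (14) holds with $S=S_1$ and $N=N_1$.

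In both cases, fix $s$ with $\max\{0,N/2\}<s<S$, and set $T_0=\mathbb E_0T+d^s$. The variance of $T$ is at most its mean. By Chebyshev's inequality, for large $d$ the two errors of the comparison with $T_0$ are at most
$$\mathbb E_0T/d^{2s}\qquad\text{and}\qquad4(\mathbb E_0T+\Delta_\theta)/\Delta_\theta^2.$$
Both tend to zero, uniformly in $\theta$.

**Two rounds.** If $r'>r_1$, use the counting variant. If $r'>(\sqrt{1-\gamma}-\sqrt{\beta+\kappa})^2$, choose $r<r'$ and $v<\beta+\kappa$ with $\alpha>1-\gamma$. Run Algorithm 2 with $\tau'=\mu/2$ and $n_0>4/r$. Condition (13) holds with $\omega=0$.

Under $H_0$ we have $\mathbb E_0|\mathcal C|\le Mdp=o(Mb)$, so step 2 rejects with vanishing probability. Step 4 uses fresh data, and rejects with probability at most $d\cdot d^{-n_0r/4}\to0$.

Under $H_1$, no strong index exceeds $\tau$ in the first round with probability at most $\exp(-MK'q/2)\to0$. If one does, then either step 2 rejects, or $\mathcal C$ contains a strong index. That index passes step 4 with probability at least $1-n_0\Phi^c(\mu/2)\to1$. ∎

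### B.3 Lower bound in Theorem 3

Let $r<r_{\rm int}$, $\mu=\sqrt{2r\ln d}$ and $\varsigma\equiv1$. By (9), there is $v>\beta+\kappa$ with $\alpha=\alpha_r(v)<1-\gamma$. Apply (12) with $t=\mu+\sqrt{2v\ln d}$. Then $q\le d^{-v}$ and
$$\Lambda=e^{t^2/2-(t-\mu)^2/2}=d^{\alpha-v}.$$
The first term of (12) is $o(1/K)$ by Lemma 4. For the other two,
$$K\Lambda Mb/D=d^{(\beta+\kappa-v)+(\alpha+\gamma-1)+o(1)}\to0,\qquad KMq\le d^{\beta+\kappa-v+o(1)}\to0.$$
Lemma 1 completes the proof. ∎

### B.4 Lower bound in Theorem 2

Fix $r<r_{\rm one}$, $\mu=\sqrt{2r\ln d}$ and $\varsigma\equiv1$. By Lemma 1, it suffices to prove that $\mathbb E_0|\bar\ell-1|=o(1/K)$. All estimates below are uniform over one-round schemes and over $D\in[d/2,d]$.

Write $\alpha(v)=\alpha_r(v)$, and write $\omega_k(v)$ to display the dependence on $v$. The function $\alpha$ is concave and increasing, and $\omega_k$ is nonincreasing.

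**Step 1: choice of constants.** We claim that $\alpha(\beta)<1-\gamma-\kappa$. Otherwise, take $r'\in(r,r_{\rm one})$. At $(r',\beta)$ we would have $S_k=\kappa-\omega_k>0$ for all $k\ge2$, and $N_k<0$ for large $k$. This contradicts $r'<r_{\rm one}$. So we may fix $\zeta>0$ with
$$\alpha(\beta+\zeta)<1-\gamma-\kappa, \tag{15}$$
and set $k_0=\lceil3/\zeta\rceil$.

Next, $F_k(r,v)<0$ for all $k$ and all $v>\beta$. To see this, increase $r$ slightly and decrease $v$ so that $\alpha$ is unchanged. This strictly increases $F_k$, and the new value is still at most zero by (7).

By compactness, there is $\epsilon>0$ such that
$$F_k(r,v)\le-\epsilon\qquad\text{for all }k\le k_0\text{ and }v\in[\beta+\zeta,2]. \tag{16}$$
Fix a grid $\beta+\zeta=v_0<v_1<\dots<v_{i_*}=2$ with mesh at most $\eta=\epsilon/(2k_0)$.

**Step 2: layers of the likelihood ratio.** Put $t_i=\mu+\sqrt{2v_i\ln d}$ and $t_{-1}=-\infty$. Let $L_i$ equal $L$ on $(t_{i-1},t_i]$ and vanish elsewhere. Then
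$$0\le L_i\le\Lambda_i:=d^{\alpha(v_i)-v_i}.$$

The function $\tilde L=1+\sum_i(L_i-P(L_i))$ is a probability density with respect to $P$, and $P(|L-\tilde L|)\le2d^{-2}$. Replacing $L$ by $\tilde L$ in (10) changes $\mathbb E_0|\bar\ell-1|$ by at most $2Md^{-2}=o(1/K)$. We make this replacement. From now on,
$$\ell_j=\prod_m(1+\delta_{m,j}),\qquad\delta_{m,j}=\sum_{i=0}^{i_*}\delta^i_{m,j},\qquad\delta^i_{m,j}=\delta_{m,j}(L_i).$$

Let $a_0=Md^{-v_0}$, and let $a_i=Md^{-v_{i-1}}$ for $i\ge1$. For all $i$,
$$Md^{-v_i}\le a_i\le Md^{\eta-v_i},\qquad a_i\le d^{-\zeta+o(1)}. \tag{17}$$
For $i\ge1$ we have $MP(L_i)\le a_i$, and hence
$$\sum_m\mathbb E_0|\delta^i_{m,j}|\le2a_i,\qquad MP(L_i^2)\le\Lambda_ia_i. \tag{18}$$

**Step 3: using the communication budget.** Let $e_j^i=\sum_m\mathbb E_0\psi(\delta_{m,j}^i)$. By Lemma 2, (11) and (17),
$$\frac1D\sum_je_j^i\le\frac{6\Lambda_iMb}D\le a_i\,d^{\alpha(v_i)+\gamma-1+o(1)}. \tag{19}$$

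Define the deterministic set $\mathcal G=\{j:e_j^0\le2a_0\}$. By (19), (15) and Markov's inequality, the fraction of indices outside $\mathcal G$ is $o(1/K)$. Since $\mathbb E_0|\ell_j-1|\le2$, these indices contribute $o(1/K)$ to $\mathbb E_0|\bar\ell-1|$.

Combining (18), (19) and the definition of $\mathcal G$, for every $i\ge0$ we have
$$\max_{j\in\mathcal G}e_j^i\le2a_i,\qquad\frac1D\sum_{j\in\mathcal G}e_j^i\le a_i\,d^{-\omega_2(v_i)+o(1)}. \tag{20}$$

Split $\delta^i_{m,j}=y^i_{m,j}+z^i_{m,j}$, where $y^i$ and $z^i$ are the centered versions of $\delta^i\mathbf 1\{|\delta^i|\le1\}$ and $\delta^i\mathbf 1\{|\delta^i|>1\}$. Since $|\delta^i_{m,j}|\le\Lambda_i$,
$$\sum_m\mathbb E_0(y^i_{m,j})^2\le e_j^i,\qquad\sum_m\mathbb E_0|z^i_{m,j}|\le2e_j^i,\qquad\sum_m\mathbb E_0(z^i_{m,j})^2\le\Lambda_ie_j^i. \tag{21}$$
Whenever we apply Lemma 5(a), the set $A$ consists of the $y$-factors.

It remains to bound
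$$\frac1D\sum_{j\in\mathcal G}(\ell_j-1)=\sum_{k\ge1}U_k,\qquad U_k=\frac1{k!\,D}\sum_{j\in\mathcal G}{\sum}^*\prod_{s=1}^k\delta_{m_s,j}.$$

**Step 4: the first and the high orders.** Since $r<r_1$, Jensen's inequality and Lemma 4 give $\mathbb E_0|U_1|\le o(1/K)+2Md^{-2}=o(1/K)$.

For general $k$, expand each factor into its $2i_*+2$ pieces $y^i$ and $z^i$. By (17), (20) and (21), each piece contributes at most $d^{-\zeta/2+o(1)}$ in Lemma 5(a). Hence $\mathbb E_0|U_k|\le d^{-\zeta k/3}$ for large $d$, simultaneously for all $k$. It follows that
$$\sum_{k>k_0}\mathbb E_0|U_k|=O(1/d)=o(1/K).$$

**Step 5: orders $2\le k\le k_0$.** Expand each factor of $U_k$ into layers. The number of resulting terms does not depend on $d$, so it suffices to bound each of them.

Suppose that all factors lie in layer $0$. Split each into $y^0+z^0$. By Lemma 5(a), index $j$ contributes at most $C(e^0_j)^{k/2}\le Ce_j^0$. By (20) and (15), the average over $j$ is $o(1/K)$.

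Otherwise, leave one factor of the highest layer unsplit, and place it last. Split each of the other $k-1$ factors into its $y$ and $z$ parts. Let $W$ be one of the resulting terms, including the normalization $1/(k!D)$ and the sum over $j\in\mathcal G$.

Suppose $W$ has $h-1$ factors of type $z$, so that $1\le h\le k$. Let $i_1\le\dots\le i_{h-1}$ be their layers. Let $i_h\ge1$ be the layer of the unsplit factor, which is the largest.

Apply both parts of Lemma 5, bounding the factors as follows.

- Each $y$-factor contributes at most $1$.
- The unsplit factor is bounded by (18).
- The $z$-factors are bounded by (21) and (20). If $h\ge2$, we use the averaged bound in (20) for the first of them, and the uniform bound for the rest.

Recall that $\omega_1=0$, and that $\omega_h=\omega_2$ for $h\ge2$. We obtain
$$\mathbb E_0|W|\le d^{-\omega_h(v_{i_1})+o(1)}\prod_{s=1}^ha_{i_s},\qquad\mathbb E_0W^2\le d^{-1-\omega_h(v_{i_1})+o(1)}\prod_{s=1}^h\Lambda_{i_s}a_{i_s}.$$

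Let $\bar v$ be the mean of $v_{i_1},\dots,v_{i_h}$. Then $\omega_h(v_{i_1})\ge\omega_h(\bar v)$. By (17) and the concavity of $\alpha$,
$$\prod_sa_{i_s}\le d^{h(\beta-\bar v+\eta)+o(1)},\qquad\prod_s\Lambda_{i_s}\le d^{h(\alpha(\bar v)-\bar v)}.$$
With $S_h$ and $N_h$ evaluated at $(r,\bar v)$, the two bounds become
$$K\,\mathbb E_0|W|\le d^{S_h+h\eta+o(1)},\qquad K^2\,\mathbb E_0W^2\le d^{2S_h-N_h+h\eta+o(1)}.$$
Taking the better of the two and using (16),
$$K\,\mathbb E_0|W|\le d^{F_h(r,\bar v)+h\eta+o(1)}\le d^{-\epsilon/2+o(1)}\to0.$$
Together with Steps 2–4, this proves that $\mathbb E_0|\bar\ell-1|=o(1/K)$. ∎

### B.5 Proof of Corollary 1

Let $k\ge2$. If $S_k>0$ and $v\ge\beta$, then $\omega_k<\kappa$ and $v<\beta+(\kappa-\omega_k)/k$. Also $\alpha\ge1-\gamma-\omega_k$. Since $\sqrt r=\sqrt\alpha-\sqrt v$,
$$\sqrt{r_k}\ge g_k:=\min_{0\le\omega\le\kappa}\Big\{\sqrt{1-\gamma-\omega}-\sqrt{\beta+(\kappa-\omega)/k}\Big\}. \tag{22}$$
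The sequence $g_k$ is nondecreasing.

Conversely, suppose $k(1-\gamma-\beta)\ge1$. Then $\alpha>1-\gamma$ implies $\omega_k=0$ and $N_k<0$. Therefore
$$\sqrt{r_k}\le\sqrt{1-\gamma}-\sqrt{\beta+\kappa/k}. \tag{23}$$

*Part 1.* For $\gamma=0$ and $k=2$, the function in (22) has nonnegative derivative whenever $1+\omega\ge4\beta+2\kappa$. Its minimum is thus at $\omega=0$, and it matches (23).

*Part 2.* For small $\beta=\kappa$, inequality (23) applies.

If $k'<k$ and $F_{k'}>0$, then $v$, $\omega_{k'}$ and $S_{k'}$ are $O(\kappa)$. The condition $N_{k'}<2S_{k'}$ then gives $\alpha\ge1/k'-O(\kappa)$. Hence
$$r_{k'}\ge\frac1{k-1}-O(\sqrt\kappa)>1-\gamma>r_k.$$

If $k'>k$, then (22) gives
$$\sqrt{r_{k'}}\ge\sqrt{1-\gamma-\kappa}-\sqrt{\kappa\big(1+\tfrac1{k+1}\big)}.$$
For small $\kappa$, this exceeds the right side of (23).

*Part 3.* By Assumption 2, for $0\le\omega\le\kappa$,
$$\sqrt{1-\gamma-\omega}-\sqrt{\beta+(\kappa-\omega)/2}\ \ge\ \sqrt{1-\gamma-\omega}-\sqrt{\beta+\kappa-\omega}\ \ge\ \sqrt{1-\gamma}-\sqrt{\beta+\kappa}.$$
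The first inequality is strict for $\omega<\kappa$, and the second for $\omega>0$. Hence $\inf_{k\ge2}r_k\ge g_2^2>r_{\rm int}$. ∎

## Appendix C: Proofs of Auxiliary Lemmas

**Proof of Lemma 1.** Suppose $\theta$ has a uniformly random support of size $i$, with independent entries distributed as $\varsigma\mu$. Let $\mathbb P_i$ be the resulting joint law of the seed and the transcript.

Generate the prior for $i+1$ by adding one entry to the prior for $i$. Condition on the seed and on the first $i$ entries. The observations in those $i$ coordinates have the same law in both experiments. They are independent across machines and independent of the other coordinates, so they act as private randomness.

What remains is a scheme without a seed, for one nonzero entry in dimension $D=d-i$. By convexity, $\mathrm{TV}(\mathbb P_i,\mathbb P_{i+1})\le\Delta/2$ for $i<K$. Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_K)\le K\Delta/2$. The last prior is supported on $H_1$, so the risk is at least $1-K\Delta/2$. ∎

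**Proof of Lemma 2.** Let $\nu$ be the conditional law of $X_j^m$ given $\Pi$, and let $\delta=\nu(g)-P(g)$. Then $I_{m,j}=\mathbb E_0\mathrm{KL}(\nu\|P)$.

Recall that $\int(\sqrt{d\nu}-\sqrt{dP})^2\le\mathrm{KL}(\nu\|P)$. For bounded $g$, the Cauchy–Schwarz inequality gives
$$\delta^2\le\mathrm{KL}(\nu\|P)\int g^2\big(\sqrt{d\nu}+\sqrt{dP}\big)^2\le2\Lambda(2+|\delta|)\,\mathrm{KL}(\nu\|P).$$
The first claim follows from $\psi(\delta)\le3\delta^2/(2+|\delta|)$.

For $a$-Lipschitz $g$, Gaussian concentration states that $\ln P(e^{u(g-P(g))})\le u^2a^2/2$ for all real $u$ (Boucheron, Lugosi and Massart, 2013, Chapter 5). By the variational formula for relative entropy,
$$u\delta\le\mathrm{KL}(\nu\|P)+u^2a^2/2.$$
Taking $u=\delta/a^2$ proves the second claim. ∎

**Proof of Lemma 3.** Put $Y=\sum_m\delta_m$, $\ell=\prod_m(1+\delta_m)$ and $V=\sum_m\psi(\delta_m)$. We use the inequality
$$0\le x-\ln(1+x)\le\psi(x)\qquad(x\ge-1/2). \tag{24}$$

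We first bound the upper tail of $Y$. Let $Z=\sum_m\ln(1+\delta_m/2)$ and $R=Y/2-Z$. By (24), $0\le R\le V/2$. Since
$$e^Z=2^{-M}\sum_{A\subseteq[M]}\prod_{m\in A}(1+\delta_m),$$
we have $\mathbb Ee^Z=1$. Also $\mathbb EZ=-\mathbb ER$, because $\mathbb EY=0$.

From $(z-1/2)_+\le e^z-1-z$ we get $\mathbb E(Z-1/2)_+\le\mathbb ER$. Consequently
$$\mathbb E(Y-1)_+\le2\,\mathbb E(Z-1/2)_++2\,\mathbb ER\le2\,\mathbb EV.$$

If all $\delta_m\ge-1/2$, then $1+Y-\ell\le Y-\ln\ell\le V$ by (24). Otherwise $V\ge1/4$, and
$$1+Y-\ell\le2+(Y-1)_+\le8V+(Y-1)_+.$$
Hence $\mathbb E(1+Y-\ell)_+\le10\,\mathbb EV$. The variable $1+Y-\ell$ has mean zero, so its absolute mean is at most $20\,\mathbb EV$. ∎

**Proof of Corollary 2.** Let $g=\min\{L,\Lambda\}$. This function is bounded by $\Lambda$, is $\mu\Lambda$-Lipschitz, and satisfies $P(L-g)\le q$. Thus $\mathbb E_0|\delta_{m,j}(L-g)|\le2q$. Since $\psi$ is $2$-Lipschitz, Lemma 2 gives
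$$\mathbb E_0\psi(\delta_{m,j}(L))\le6\min\{\Lambda,\mu^2\Lambda^2\}I_{m,j}+4q.$$
The same bound holds for $L(-x)$.

Apply Lemma 3 to (10) for each index and sign, average, and use (11). This yields the last two terms of (12). The averaged linear part is the conditional expectation of $D^{-1}\sum_{m,j}(\bar L(X_j^m)-1)$ given $\Pi$. Jensen's inequality bounds it by the first term. ∎

**Proof of Lemma 4.** Note that $\alpha_r(v)-2v=2r-(\sqrt r-\sqrt v)^2$. So $F_1(r,v)>0$ exactly when
$$v<\beta+\kappa\qquad\text{and}\qquad2r-(\sqrt r-\sqrt v)^2>1-\beta-2\kappa.$$
Define $\Gamma(r,v)=2r-(\sqrt r-\sqrt v)_+^2$. It is continuous, and strictly increasing in $r$. Hence $r_1$ is the solution of $\Gamma(r,\beta+\kappa)=1-\beta-2\kappa$, which gives (8).

For $r<r_1$, choose $v>\beta+\kappa$ with $\Gamma(r,v)<1-\beta-2\kappa$. Let $t=\mu+\sqrt{2v\ln d}$. Then
$$P(L^2\mathbf 1\{x\le t\})=e^{\mu^2}\Phi(t-2\mu)\le d^{\Gamma(r,v)},\qquad P(L\mathbf 1\{x>t\})\le d^{-v}.$$
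Center the two parts of $L$ separately. Bound the sum of the lower parts by its standard deviation, and the sum of the upper parts by the triangle inequality. The expectation in the lemma is then at most
$$\sqrt{Md^{\Gamma(r,v)}/D}+2Md^{-v}=o(1/K).\qquad∎$$

**Proof of Lemma 5.** Consider a sum over tuples of distinct machines, in which each summand has mean zero with respect to every message it involves. Summands that involve different sets of machines are uncorrelated. Each set corresponds to at most $k!$ tuples. So the second moment of the sum is at most $k!$ times the sum of the second moments.

For (a), apply the triangle inequality to the sum over $(m_s)_{s\notin A}$. Once these machines are fixed, the remaining sum involves only other machines, and is independent of the fixed factors. Bounding its absolute mean by the square root of its second moment gives the claim.

For (b), fix a tuple and put $w_j=\prod_{s<k}\xi^s_{m_s,j}$. These weights are independent of machine $m_k$. Conditionally on them, Jensen's inequality and independence of the coordinates under $H_0$ give
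$$\mathbb E_0\Big[\Big(\sum_{j\in\mathcal G}w_j\delta_{m_k,j}(g)\Big)^2\,\Big|\,w\Big]\le\operatorname{Var}_0\Big(\sum_{j\in\mathcal G}w_jg(X_j^{m_k})\,\Big|\,w\Big)\le P(g^2)\sum_{j\in\mathcal G}w_j^2.$$
Take expectations, use independence of the factors of $w_j$, and sum over tuples. ∎
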